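# Hiding the State from a Rectangular Environment in Robust POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an $(s,a)$-rectangular robust POMDP (RPOMDP), the environment chooses a separate distribution for every state. It therefore acts as if it knew the current state, whatever it observes. We ask whether the state can nevertheless be hidden from it, and show that it can. By secret-sharing the state with the agent, we reduce ordinary partially observable stochastic games (POSGs) in which the maximizer sees its own actions to rectangular RPOMDPs. The reduction takes polynomial time and preserves the value of every parity objective up to an affine rescaling. For reachability, we prove unconditionally that no polynomial-time reduction preserves the value exactly. We then determine the complexity of almost-sure reachability and Büchi objectives against an environment with restricted observations. With visible actions, these problems are 2EXPTIME-complete in general and EXPSPACE-complete for a blind environment. With invisible actions and a blind environment, they are 2EXPTIME-complete.

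## 1 Introduction

Robust POMDPs model an agent that acts under partial observation while an adversarial environment picks transition probabilities from an uncertainty set [4, 14]. Latha, Reji, Akshay, Žikelić and Krishna [10] recently related RPOMDPs with $\omega$-regular objectives to POSGs, and [11] does the same for rewards. In their model both players have an observation function, and the uncertainty set is $(s,a)$-rectangular.

These two features are in tension. A rectangular environment can respond to the current state without observing it, because it supplies one distribution for each state. Accordingly, the minimizer in the games of [10, 11] plays *prescriptions*, which assign a mixed action to every state. In an *ordinary* POSG, it must use one mixed action in all states that it cannot distinguish.

Prescription games compile into ordinary games [10, Lemma A.3]. Conversely, ordinary strategies are the constant prescriptions [10, Lemma A.4]. But nothing forces an environment to use a constant prescription, and in [10, Example 2] this freedom lowers the value from $1/2$ to $0$. The lower bounds tabulated in [10] are unaffected, as they already hold for a fully observing environment. A basic question remains: *can the state be hidden from a rectangular environment, and what does restricting its observations change?*

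**Our Contributions.**

1. **RPOMDPs simulate ordinary POSGs.** For every $k\ge2$, an action-visible ordinary POSG of value $v$ reduces to a rectangular RPOMDP of value $\frac1k+(1-\frac1k)v$ (Theorem 3.3). As a consequence, non-rectangular dynamic uncertainty reduces to rectangular uncertainty in action-visible models.
2. **The rescaling is necessary.** No polynomial-time reduction between the two reachability problems preserves the value (Theorem 3.4).
3. **Tight complexity bounds.** We prove the bold entries of Table 1. Decidability of almost-sure reachability and Büchi objectives for two-sided RPOMDPs is listed as open in [10]. We settle it for blind environments, which correspond to the time-varying uncertainty of Nilim and El Ghaoui [13].

| Environment observes | Action-visible RPOMDPs | All RPOMDPs |
|---|---|---|
| the state | EXPTIME-c [7, 10] | EXPTIME-c [6, 10] |
| nothing (blind) | **EXPSPACE-c** | **2EXPTIME-c** |
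| any function of the state | **2EXPTIME-c** | not treated here |

*Table 1: Almost-sure reachability and Büchi analysis. The suffix "-c" means complete.*

**Related Work.** Bovy et al. [4] show that the value of an RPOMDP depends on the order of play and on whether the environment's choices persist. For fully observable models with static uncertainty, dropping rectangularity turns a tractable problem into an NP-hard one [18]. We know of no earlier reduction from ordinary two-sided POSGs to rectangular RPOMDPs.

Bertrand, Genest and Gimbert [3] solve almost-sure Büchi games with visible actions. Chatterjee and Doyen [6] show that, for almost-sure reachability, invisible actions amount to pure strategies. That problem is decidable when the opponent is perfectly informed [6] or better informed [5]. A blind environment is neither, and its choices are also hidden from the agent.

We borrow several techniques. The simulation combines additive secret sharing (cf. [17]) with cut-and-choose auditing [15]. Hidden checks on a player's claims go back to Reif [16]. The fixed point over beliefs follows [3], and forcing pure play by asking for each action twice follows [6]. The union bound in Theorem 4.1 is in the style of Adleman [1].

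## 2 Model Definition and Preliminaries

We write $\Delta(X)$ for the distributions on $X$, and $[k]=\{1,\dots,k\}$.

**RPOMDPs.** We use the model of [10]. An RPOMDP has finite sets $S$ of states and $A$ of actions, an initial state $s_0$, and observation functions $Z_a:S\to O_a$ and $Z_e:S\to O_e$. Its uncertainty set is $\mathcal P=\prod_{s,a}\operatorname{conv}(V_{s,a})$, where each finite set $V_{s,a}\subseteq\Delta(S)$ is listed explicitly.

Agent and environment strategies are maps $\sigma:O_a^+\to\Delta(A)$ and $\pi:O_e^+\times A\to\mathcal P$. At state $s$, with observation histories $h_a$ and $h_e$, an action $a$ is drawn from $\sigma(h_a)$. The next state is drawn from $\pi(h_e,a)(s,a)$. In our constructions, unspecified agent actions lead to a losing sink $\bot$, and $\top$ denotes a winning sink.

**Ordinary POSGs.** An ordinary POSG $\mathcal G$ has states $Q$, an initial state $q_0$, actions $A$ for max and $B$ for min, and transitions $\delta:Q\times A\times B\to\Delta(Q)$. The players have observation functions $Z_{\max}$ and $Z_{\min}$, and strategies $\sigma:O_{\max}^+\to\Delta(A)$ and $\pi:O_{\min}^+\to\Delta(B)$. Turn-based games are a special case.

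**Visibility and Blindness.** A model is *action-visible* if each observation of the agent (or max) determines the action it has just played. This is the usual perfect-recall assumption. An opponent is *blind* if its observation function is constant. A blind environment thus chooses a sequence $P_0,P_1,\ldots\in\mathcal P$.

**Objectives and Problems.** We consider reachability, safety, Büchi, co-Büchi and parity objectives on state sequences. Parity requires the least priority seen infinitely often to be even. For an objective $W$, put
$$\operatorname{Val}^\sigma(W)=\inf_\pi\mathbb P^{\sigma,\pi}(W),\qquad \operatorname{Val}(W)=\sup_\sigma \operatorname{Val}^\sigma(W).$$

- *Almost-sure* analysis asks whether $\operatorname{Val}^\sigma(W)=1$ for some $\sigma$.
- *Limit-sure* analysis asks whether $\operatorname{Val}(W)=1$.
- *Quantitative* analysis asks whether $\operatorname{Val}(W)\ge p$ for a given $p$.

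Sure winning does not depend on the opponent's observations, so we leave it aside.

**Fact 2.1** ([3]; see also the summary in [6]). *For action-visible ordinary POSGs:*

*(I) Almost-sure reachability and Büchi analysis are 2EXPTIME-complete.*

*(II) It is EXPTIME-complete to decide whether some $\sigma$ reaches the target with positive probability against every $\pi$.*

In [3], min also recalls its own actions. This makes no difference: against a fixed $\sigma$, its strategies are mixtures of pure strategies, which need no such recall.

## 3 Equivalence with Ordinary POSGs

### 3.1 Reduction from Ordinary POSGs to RPOMDPs

**Key Challenge and Our Solution.** When the environment moves, the RPOMDP state must reveal nothing about the game state $q$. We cannot hand $q$ to the agent for safekeeping, since the agent must not learn it either. We therefore split it. The agent receives a uniform key $y$, and the state keeps only $x=q+y$. After the environment has moved, the agent returns the key.

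The agent could now move the game to another state by returning a false key. To prevent this, we run the exchange $k$ times. In one randomly chosen pass, the key is erased and the environment moves. In the other passes, the key is kept and the agent's answer is checked. A lie then survives with probability at most $1/k$. Finally, we guarantee an honest agent a winning probability of $1/k$, so that lying never pays.

**RPOMDP Construction.** Fix an action-visible ordinary POSG $\mathcal G$, an objective $W$, and $k\ge2$. Identify $Q$ with $\mathbb Z_{|Q|}$. The RPOMDP $\mathcal R$ is defined as follows.

- *States.* There are states $\mathsf{main}(q)$, $\mathsf{move}(q,b)$ and $\bot$. For each pass $i\in[k]$ there are states $\mathsf{key}_i$, $\mathsf{ask}_i$ and $\mathsf{ret}_i$ with registers $(j,x,y,b)$. Here $j\in[k]$, $x\in Q$, $y\in Q\cup\{\square\}$ and $b\in B\cup\{\square\}$, where $\square$ means empty. Play starts at $\mathsf{main}(q_0)$.
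- *Actions.* The action set is $A\uplus Q\uplus\{\star\}$.
- *Transitions.*
  1. On $\star$, $\mathsf{main}(q)$ goes to $\mathsf{key}_1(j,q+y,y,\square)$, with $j$ and $y$ uniform and independent.
  2. On $\star$, $\mathsf{key}_i(j,x,y,b)$ goes to $\mathsf{ask}_i(j,x,y,b)$ if $i\ne j$, and to $\mathsf{ask}_j(j,x,\square,\square)$ if $i=j$.
  3. On $\star$, $\mathsf{ask}_i(j,x,y,b)$ goes to $\mathsf{ret}_i(j,x,y,b)$ if $i\ne j$. If $i=j$, the uncertainty set consists of all distributions on $\{\mathsf{ret}_j(j,x,\square,b):b\in B\}$.
  4. On $z\in Q$, $\mathsf{ret}_i(j,x,y,b)$ goes to $\bot$ if $i\ne j$ and $z\ne y$. Otherwise put $q=x-z$. If $i<k$, it goes to $\mathsf{key}_{i+1}(j,q+y',y',b)$ with a fresh uniform $y'$. If $i=k$, it goes to $\mathsf{move}(q,b)$.
  5. On $a\in A$, $\mathsf{move}(q,b)$ goes to $\mathsf{main}(q')$ with probability $\delta(q,a,b)(q')$.
- *Observations.* At $\mathsf{main}(q)$ the players observe $Z_{\max}(q)$ and $Z_{\min}(q)$. The agent observes $y$ at $\mathsf{key}$ states and a blank at the remaining states. Outside $\mathsf{main}$ states, the environment observes one fixed element of $O_{\min}$. Every state also records the agent's last action and shows it to the agent. We suppress this component in the notation.

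The *trace* of a play is the sequence of game states in its $\mathsf{main}$ states.

**RPOMDP Objectives.** The guaranteed probability $1/k$ is provided in one of two ways.

- Suppose $W$ is reachability of $T$. We add an action $\mathsf{quit}$ at $\mathsf{main}$ states, leading to $\top$ with probability $1/k$ and to $\bot$ otherwise. The objective $W'$ is to reach $\top$ or some $\mathsf{main}(q)$ with $q\in T$.
- For the other objectives, we take two copies of the model with identical observations. A new initial state enters the first with probability $1-1/k$ and the second with probability $1/k$, on action $\star$. A play is in $W'$ if it avoids $\bot$ and either runs in the second copy or has its trace in $W$.

In both cases $W'$ is of the same class as $W$. For parity, give $\mathsf{main}(q)$ in the first copy the priority of $q$, and give the rest of that copy the largest priority. Give the second copy an even priority and $\bot$ an odd one.

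A round has fixed length $3k+2$, so the agent knows which step it is in. The *honest* actions are the latest key at a $\mathsf{ret}$ state, any $a\in A$ at a $\mathsf{move}$ state, and $\star$ elsewhere. Every other action, including $\mathsf{quit}$, is a *lie*.

For a max-strategy $\sigma$, let $\sigma^{\mathcal R}$ play honestly and follow $\sigma$ at $\mathsf{move}$ states. For a min-strategy $\pi$, let $\pi^{\mathcal R}$ draw $b$ according to $\pi$, ignoring the current state. Both consult only the observations made at $\mathsf{main}$ states for these choices.

**Lemma 3.1** (Secrecy, proof in Appendix A.1). *For every environment strategy $\pi'$ there is an ordinary min-strategy $\pi$ such that, for every $\sigma$, the trace under $(\sigma^{\mathcal R},\pi')$ has law $\mathbb P_{\mathcal G}^{\sigma,\pi}$. If there are two copies, this is conditional on entering the first.*

**Lemma 3.2** (Soundness, proof in Appendix A.2). *For every agent strategy $\sigma'$ there is a max-strategy $\sigma$ such that the following hold under $(\sigma',\pi^{\mathcal R})$, for every $\pi$ and conditional on either copy.*

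*(I) For measurable $E\subseteq Q^\omega$, the probability that no lie occurs and the trace is in $E$ is at most $\mathbb P_{\mathcal G}^{\sigma,\pi}(E)$. The probability that the trace visits $T$ before any lie is at most $\mathbb P_{\mathcal G}^{\sigma,\pi}(\mathrm{Reach}\ T)$.*

*(II) Given the trace and the agent's observations up to the first lie, that lie leads to $\bot$ with probability at least $1-1/k$.*

**Theorem 3.3** (Proof in Appendix A.3). *The RPOMDP $\mathcal R$ is action-visible, is computable in time polynomial in $|\mathcal G|$ and $k$, and satisfies*
$$\operatorname{Val}_{\mathcal R}(W')=\tfrac1k+\left(1-\tfrac1k\right)\operatorname{Val}_{\mathcal G}(W).$$
*The agent wins $W'$ almost surely if and only if max wins $W$ almost surely. If min is blind, so is the environment.*

Every local uncertainty set of $\mathcal R$ is a point or a full simplex, so $\mathcal R$ is an interval POMDP.

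### 3.2 Impossibility of an Exact Reduction

**Theorem 3.4.** *For RPOMDPs, whether $\operatorname{Val}(\mathrm{Reach}\ T)>0$ does not depend on the observation functions and is decidable in polynomial time. Hence no polynomial-time map from action-visible ordinary reachability POSGs to reachability RPOMDPs preserves the value.*

*Proof.* Let $Y_0=T$. Obtain $Y_{i+1}$ from $Y_i$ by adding each $s$ that has an action $a$ with $v(Y_i)>0$ for all $v\in V_{s,a}$. Let $Y$ be the limit, and let $p_{\min}$ be the least positive entry of any vertex.

From $Y$, uniformly random play reaches $T$ with probability at least $(p_{\min}/|A|)^{|S|}$. For $s\notin Y$, every $V_{s,a}$ contains a vertex supported outside $Y$. By rectangularity these vertices combine into one assignment, which even a blind environment can play forever. So the value is positive exactly when $s_0\in Y$.

For ordinary POSGs, positivity of the value is EXPTIME-hard by Fact 2.1(II) and Lemma A.1. A value-preserving map would give P = EXPTIME, contradicting the time hierarchy theorem. ∎

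**Complexity Results.** An RPOMDP compiles into an ordinary POSG of polynomial size, preserving values and almost-sure winning [10, Theorem 3.1 and Lemma A.3]. After max has played, min names a vertex for each state-action pair in turn, and only the vertex for the true pair is used. Max has only forced moves in between, so action visibility can be maintained. Together with Theorem 3.3 for $k=2$ and Fact 2.1(I), this gives the following.

**Corollary 3.5.** *For action-visible models, almost-sure, limit-sure and quantitative analysis are each polynomial-time equivalent between RPOMDPs and ordinary POSGs. In particular, almost-sure reachability and Büchi analysis of action-visible RPOMDPs are 2EXPTIME-complete.*

The same compilation handles a non-rectangular set $\mathcal P=\operatorname{conv}\{P_1,\dots,P_m\}$: min names an index in $[m]$ for each action. By Theorem 3.3, these three problems for action-visible non-rectangular RPOMDPs also reduce to the rectangular case.

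## 4 Solving RPOMDPs with a Blind Environment

We now drop action visibility and assume that the environment is blind.

### 4.1 Characterization of Almost-Sure Winning

**Key Challenge and Our Solution.** An agent that does not see its own actions cannot remember its coin tosses. Its only lasting randomness lies in its observations. We show that it suffices for the agent to be able to make its observations branch. Repeated branching produces exponentially many observation histories, and a blind environment must use the same sequence of assignments against all of them.

**Beliefs and Plans.** Fix a target $T$ with $s_0\notin T$, and let $\mathcal V=\prod_{s,a}V_{s,a}$. A *move* is a nonempty set $C\subseteq A$. A *belief* is a nonempty set $K\subseteq S\setminus T$. For $X\subseteq S$, $v\in\mathcal V$ and $o\in O_a$, put
$$\operatorname{Post}(X,C,v)=\bigcup_{s\in X,\,a\in C}\operatorname{supp}v(s,a),\qquad K[C,o]=\big(Z_a^{-1}(o)\setminus T\big)\cap\bigcup_{v\in\mathcal V}\operatorname{Post}(K,C,v).$$

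A *plan* $\theta$ maps $O_a^*$ to moves. Starting from $K$, it generates the sets $K_\varepsilon=K$ and $K_{go}=K_g[\theta(g),o]$. For a family $\mathcal W$ of beliefs, the plan is *$\mathcal W$-safe from $K$* if every nonempty $K_g$ lies in $\mathcal W$.

Let $w=v_0v_1\cdots\in\mathcal V^\omega$. An *$(s,\theta,w)$-path* of length $n$ is a sequence $r_0=s,r_1,\dots,r_n$ with $r_0,\dots,r_{n-1}\notin T$ and
$$r_{i+1}\in\operatorname{Post}\big(\{r_i\},\ \theta(Z_a(r_1)\cdots Z_a(r_i)),\ v_i\big).$$
It *hits* if $r_n\in T$. Its *view* is $Z_a(r_1)\cdots Z_a(r_n)$.

The family $\mathcal W$ is *good* if every $K\in\mathcal W$ satisfies two conditions.

- **(Hit)** For all $s\in K$ and all $w$, some $\mathcal W$-safe plan $\theta$ from $K$ has a hitting $(s,\theta,w)$-path.
- **(Split)** There is one $\mathcal W$-safe plan $\theta$ from $K$ such that, for all $s\in K$ and all $w$, either some $(s,\theta,w)$-path hits or two such paths of equal length have different views.

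**Theorem 4.1** (Proof in Appendix B.1). *Against a blind environment, the agent reaches $T$ almost surely if and only if $\{s_0\}$ belongs to a good family.*

**Proof outline.** Iterating (Split) $m$ times gives a hit or $2^m$ views within $O(m)$ steps. After each view, attach an independently chosen random safe plan. By (Hit), a fixed $w$ defeats all these plans with probability doubly exponentially small in $m$. Only exponentially many prefixes of $w$ matter, so some choice of plans works against all of them.

### 4.2 Complexity

**Theorem 4.2** (Proof in Appendices B.2 and C). *For RPOMDPs with a blind environment, almost-sure reachability and Büchi analysis are:*

*(I) 2EXPTIME-complete in general;*

*(II) EXPSPACE-complete for action-visible models, with hardness already for a single uncertain state-action pair.*

**Proof outline.** Condition (Hit) is a universality test for an exponential-size automaton, and (Split) is a game of doubly exponential size. With visible actions, (Hit) implies (Split). For hardness in (II), the agent exhibits a violated clause of a periodic formula under hidden audits. For hardness in (I), the environment can survive only by keeping the agent's observations from branching. This forces all branches of an alternating automaton to read the same input.

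The upper bounds do not use the product structure of $\mathcal V$. They therefore hold for ordinary POSGs with a blind minimizer as well.

**Concluding Remarks.** Rectangularity lets the environment react to the current state, but the agent's memory can serve as a key that makes this state uninformative. For action-visible models, rectangular RPOMDPs thus capture ordinary POSGs, up to a rescaling that cannot be avoided for reachability. The simulation does need action visibility, since the keys give the agent random bits that it can remember. We do not know whether a comparable simulation exists without this assumption.

# Appendix

## A Correctness of the Reduction

### A.1 Proof of Lemma 3.1

Fix a play under $\sigma^{\mathcal R}$ up to a state $\mathsf{main}(q)$, and let $h$ be min's observation history of its trace. In the coming round, the environment has a choice only at $\mathsf{ask}_j(j,x,\square,\square)$. There, its observation history is a function of $(h,j)$, and the agent's current and recorded actions are both $\star$. So $\pi'$ draws $b$ from a distribution $\mu(h,j,x)\in\Delta(B)$.

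The key of pass $j$ is fresh and uniform. Hence $(j,x)$ is uniform on $[k]\times Q$, whatever the play up to $\mathsf{main}(q)$ was. Conditional on that play, $b$ has distribution
$$\pi(h)=\frac1{k|Q|}\sum_{j,x}\mu(h,j,x).$$
This defines an ordinary min-strategy.

Honest answers restore $q$ after every pass. The action $a$ is then drawn according to $\sigma$, independently of $b$, and the next game state is drawn from $\delta(q,a,b)$. By induction, every finite trace has the same probability as under $(\sigma,\pi)$ in $\mathcal G$. ∎

### A.2 Proof of Lemma 3.2

(I) Obtain $\bar\sigma$ from $\sigma'$ by moving, at every history, the probability of all lies to a fixed honest action. Every finite play without a lie is at least as likely under $\bar\sigma$ as under $\sigma'$. This domination extends from cylinders to measurable sets of lie-free plays. It therefore suffices to find one $\sigma$ such that the trace under $(\bar\sigma,\pi^{\mathcal R})$ has law $\mathbb P^{\sigma,\pi}_{\mathcal G}$ for all $\pi$.

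Since $\mathcal G$ is action-visible, a max-history $h=o_0\cdots o_t$ determines the earlier actions $a_0,\dots,a_{t-1}$. An honest agent's observations at the $\mathsf{move}$ state of round $t$ are thus determined by $h$ and the key tuples $Y_0,\dots,Y_t\in Q^k$. Taking these tuples independent and uniform, put
$$r(h,a_t)=\mathbb E\prod_{u=0}^t\bar\sigma(o_0\cdots o_u;\,Y_0,\dots,Y_u)(a_u),\qquad \sigma(h)(a)=\frac{r(h,a)}{\sum_{a'}r(h,a')}.$$
If the denominator is zero, choose $\sigma(h)$ arbitrarily.

The denominator equals $r(o_0\cdots o_{t-1},a_{t-1})$, or $1$ when $t=0$. Telescoping gives $\prod_{u\le t}\sigma(o_0\cdots o_u)(a_u)=r(h,a_t)$.

The strategy $\pi^{\mathcal R}$ ignores the registers. Under $(\bar\sigma,\pi^{\mathcal R})$, the sequence $q_0a_0\cdots a_tq_{t+1}$ therefore has probability
$$r(h,a_t)\prod_{u=0}^t\sum_{b\in B}\pi\big(Z_{\min}(q_0)\cdots Z_{\min}(q_u)\big)(b)\;\delta(q_u,a_u,b)(q_{u+1}).$$
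This is also its probability under $(\sigma,\pi)$ in $\mathcal G$.

(II) Before the first lie, the agent's observations inside a round consist of blanks, its own actions and independent uniform keys. Their law does not depend on $j$. So $j$ is uniform conditional on the copy, the trace, the agent's observations and the lie itself.

A false key in pass $i$ leads to $\bot$ unless $j=i$. The action $\mathsf{quit}$ leads to $\bot$ with probability at least $1-1/k$. Every other lie leads to $\bot$ surely. ∎

### A.3 Proof of Theorem 3.3

**Lemma A.1.** *Fix $\sigma$ in an ordinary POSG, and let $f_N(\pi)$ be the probability of reaching $T$ within $N$ steps. If $\mathbb P^{\sigma,\pi}(\mathrm{Reach}\ T)>c$ for all $\pi$, then $\min_\pi f_N(\pi)>c$ for some $N$.*

*Proof.* The min-strategies form a compact product of simplices, on which each $f_N$ is continuous. The increasing open sets $\{f_N>c\}$ cover this space, so one of them is the whole space. ∎

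The claims about size, visibility and blindness are immediate from the construction. Write $\phi(v)=\frac1k+(1-\frac1k)v$.

*Lower bound.* If $W$ is not a reachability objective, $\sigma^{\mathcal R}$ wins surely in the second copy. Lemma 3.1 then gives $\operatorname{Val}^{\sigma^{\mathcal R}}(W')\ge\phi(\operatorname{Val}^\sigma(W))$.

For reachability, Lemma 3.1 gives $\operatorname{Val}^{\sigma^{\mathcal R}}(W')\ge\operatorname{Val}^\sigma(W)$. Moreover, given $c<\operatorname{Val}^\sigma(W)$, take $N$ from Lemma A.1. Following $\sigma^{\mathcal R}$ for $N$ rounds and then quitting guarantees at least $\phi(c)$.

In both cases $\operatorname{Val}_{\mathcal R}(W')\ge\phi(\operatorname{Val}_{\mathcal G}(W))$. Also, if $\sigma$ wins almost surely, so does $\sigma^{\mathcal R}$.

*Upper bound.* Fix $\sigma'$ and take $\sigma$ from Lemma 3.2. For any $\pi$, put $p=\mathbb P^{\sigma,\pi}_{\mathcal G}(W)$ and consider the pair $(\sigma',\pi^{\mathcal R})$.

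Suppose there are two copies, and let $\lambda$ be the probability that a lie occurs. Neither strategy distinguishes the copies, so $\lambda$ is the same in both. We split the winning plays into those with a lie, the lie-free ones in the second copy, and the lie-free ones in the first. Lemma 3.2 gives
$$\mathbb P(W')\le\frac\lambda k+\frac{1-\lambda}k+\Big(1-\frac1k\Big)p=\phi(p).$$

For reachability, let $f\le p$ be the probability that the trace visits $T$ before any lie. Every other winning play survives a first lie made before visiting $T$. Such a lie occurs with probability at most $1-f$. Hence $\mathbb P(W')\le f+(1-f)/k\le\phi(p)$.

Taking the infimum over $\pi$ gives $\operatorname{Val}^{\sigma'}(W')\le\phi(\operatorname{Val}^\sigma(W))$. This proves the value identity. It also shows that $\sigma$ wins almost surely whenever $\sigma'$ does. ∎

## B Upper Bounds for Blind Environments

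### B.1 Proof of Theorem 4.1

A sequence $P_0,P_1,\dots$ induces the same law as a random word in $\mathcal V^\omega$ whose letters are independent with means $P_t$. So a strategy wins almost surely if and only if it does so against every $w\in\mathcal V^\omega$.

*Necessity.* Let $\sigma$ win almost surely, and put $\theta(g)=\operatorname{supp}\sigma(Z_a(s_0)g)$. Let $\mathcal W$ consist of the nonempty sets $K_g$ that $\theta$ generates from $\{s_0\}$. The shifted plan $\theta_g=\theta(g\,\cdot)$ is $\mathcal W$-safe from $K_g$.

For $s\in K_g$, some $u\in\mathcal V^{|g|}$ leads with positive probability to $s$, with view $g$ and without visiting $T$. For every $w$, the strategy $\sigma$ wins almost surely against $uw$. Hence some $(s,\theta_g,w)$-path hits. This gives both (Hit) and (Split).

*Sufficiency.* Let $\mathcal W$ be good with $\{s_0\}\in\mathcal W$, and fix a (Split) plan for each member. Every witnessing path depends on a finite prefix of $w$. By compactness of $\mathcal V^\omega$, there is an $N$ such that both conditions always have witnesses of length at most $N$. Let $D\ge2$ bound the number of restrictions of plans to their first $N$ steps.

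Fix $K\in\mathcal W$. Play $m$ blocks of $N$ steps, using in each block the (Split) plan of the current belief. We claim that for all $s\in K$ and all $w$, either some path hits within $mN$ steps or the paths of length $mN$ have at least $2^m$ views.

The claim follows by induction on the blocks. Suppose no path hits. For each view $g$ at the start of a block, choose a path with that view. It ends in $K_g$, so by (Split) it has two extensions with different views. Both extend to the end of the block, and the number of views at least doubles.

Now add one more block. For each $g\in O_a^{mN}$ with $K_g\ne\emptyset$, choose its moves independently and uniformly among the $N$-step restrictions of $\mathcal W$-safe plans from $K_g$.

Fix $s\in K$ and $w\in\mathcal V^{(m+1)N}$ with no hit in the first $m$ blocks. Take $2^m$ views, and the endpoint of one path for each. By (Hit), each of these paths extends to a hit with probability at least $1/D$, and these events are independent. So the probability that some pair $(s,w)$ has no hitting path is at most
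$$|S|\,|\mathcal V|^{(m+1)N}\,(1-1/D)^{2^m}.$$
This is below $1$ for large $m$. Put $L=(m+1)N$. Every $K\in\mathcal W$ then has a $\mathcal W$-safe plan $\theta_K$ with a hitting path of length at most $L$ for all $s\in K$ and all $w$.

The agent plays in phases of $L$ steps. In each phase it follows $\theta_K$ for its current belief $K$, drawing actions uniformly from the prescribed moves. This strategy depends only on observations. Until $T$ is visited, the true state lies in the current belief, which lies in $\mathcal W$. Whatever the past, each phase reaches $T$ with probability at least $(p_{\min}/|A|)^L$. Hence $T$ is reached almost surely. ∎

### B.2 Upper Bounds in Theorem 4.2

*Büchi objectives.* As in [2], replace each vertex $v$ at a Büchi state by $\frac12v+\frac12\operatorname{Dirac}(\top)$. For any pair of strategies, the probability of avoiding $\top$ is $\mathbb E[2^{-\nu}]$, where $\nu$ counts the Büchi visits in the original model. This vanishes exactly when $\nu=\infty$ almost surely. Using one copy of $\top$ per action preserves visibility. So it suffices to treat reachability.

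*The fixed point.* Both conditions are monotone in $\mathcal W$. The largest good family is therefore found by starting from all beliefs and deleting violators, at most $2^{|S|}$ times.

Call a move $C$ *safe at $K$* if every nonempty $K[C,o]$ lies in the current family. Beliefs without a safe move are deleted first. When none remain, every partial choice of safe moves extends to a safe plan, and we test the two conditions as follows.

*Testing (Hit).* Consider a nondeterministic automaton over $\mathcal V$ with states $(K',r)$, started at $(K,s)$. On letter $v$ it chooses a move $C$ safe at $K'$ and a state $r'\in\operatorname{Post}(\{r\},C,v)$. It accepts if $r'\in T$, and otherwise goes to $(K'[C,Z_a(r')],r')$.

Condition (Hit) fails exactly when, for some $s\in K$, some infinite word has no accepted prefix. This is a search for a lasso in the subset automaton. The search takes exponential space by Savitch's theorem.

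*Testing (Split).* Consider a perfect-information game with positions $(K',\mathcal X)$, where $\mathcal X\subseteq2^S$. It starts at $(K,\{\{s\}:s\in K\})$. The agent picks a move $C$ safe at $K'$, and the opponent picks $o\in O_a$. The next position is $(K'[C,o],\mathcal X')$, where
$$\mathcal X'=\big\{\operatorname{Post}(X,C,v):X\in\mathcal X,\ v\in\mathcal V,\ \operatorname{Post}(X,C,v)\subseteq Z_a^{-1}(o)\setminus T\big\}.$$
The agent wins on reaching $\mathcal X=\emptyset$. Its strategies correspond to safe plans.

A plan fails (Split) exactly when, for some $s$ and $w$, all paths avoid $T$ and follow a single observation sequence. By König's lemma, this happens exactly when $\mathcal X$ stays nonempty forever along some observation sequence. So (Split) holds if and only if the agent wins this reachability game. The game has doubly exponential size, which gives the 2EXPTIME bound.

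*Visible actions.* Here a nonempty $K[C,o]$ equals $K[\{a\},o]$, where $a$ is the action that $o$ reveals. Unions of safe moves are therefore safe. The plan that always uses the largest safe move has every path of every safe plan. Thus (Hit) implies (Split), and only the first test is needed. This gives the EXPSPACE bound. ∎

## C Lower Bounds for Blind Environments

Both reductions use an absorbing target, so they cover Büchi objectives too.

### C.1 EXPSPACE-Hardness with Visible Actions

**Source Problem.** A *periodic formula* consists of a block length $m$ in unary and a set $\Phi$ of clauses. A clause has at most three literals $(d,e)$, with distinct offsets $d\ge0$ in binary and $e\in\{0,1\}$. A word $u\in\{0,1\}^\omega$ satisfies the formula if, for every multiple $t$ of $m$, every clause has a literal with $u_{t+d}=e$.

Satisfiability is EXPSPACE-hard [12]. We recall an encoding for this version. Take a deterministic halting machine with $N$ tape cells, where $N$ is an exponentially large power of two. Let each block describe one cell, using three tracks.

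- A binary column number, incremented modulo $N$ from block to block, cuts the word into rows.
- A row counter has one digit per column and is incremented cyclically from row to row, using carry bits. Its base is large enough for its period to exceed the number of configurations. A flag, constant along each row, marks the rows where it overflows.
- A flagged row holds the initial configuration, and any other row holds the successor of the preceding row. Accepting configurations repeat, and the rejecting state is forbidden.

These constraints are polynomial-size circuits on blocks at constantly many offsets. Auxiliary bits in each block turn them into clauses. Every solution contains a flagged row followed by the whole computation. So the formula is satisfiable exactly when the machine accepts.

**Certificates.** Let all offsets be below $2^n$. An *annotation* of a position $i$ consists of a symbol $c_i\in\Phi\cup[n]$ and optionally one literal, called a mark. A finite annotated word is a *certificate* if the following hold.

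1. There is a last position $t$ with $c_t\in\Phi$, and $m$ divides $t$.
2. For $i>t$, the symbol $c_i$ is the index of the lowest zero bit of $i-t-1$.
3. From position $t$ on, every literal of $c_t$ occurs as a mark, and every mark $(d,e)$ sits on a bit different from $e$.
4. From position $t$ on, every mark $(d,e)$ sits at position $t+d$.

A certificate shows that clause $c_t$ is violated at $t$. Conversely, a violation yields a certificate whose annotations depend only on the clause and on $t$.

The certificates are the words accepted by all of $n+1$ polynomial-size deterministic automata. The automaton $D_0$ checks conditions 1 and 3. For $j\in[n]$, the automaton $D_j$ stores bit $j$ of a counter and an error flag, and resets both on a clause. On an index $c>j$, it expects the bit to be $1$ and clears it. On $c=j$, it expects $0$ and sets it. On $c<j$, it keeps the bit. After this update, at a mark $(d,e)$, it compares its bit with bit $j$ of $d$. It accepts if no check has failed since the last reset.

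**RPOMDP Construction.** The first step chooses a hidden mode uniformly among $\mathsf{real},D_0,\dots,D_n$. Then three steps repeat: a bit is produced and shown to the agent, the agent plays an annotation, and the agent plays $\mathsf{go}$ or $\mathsf{stop}$. The agent observes only the bits and its own actions.

- In mode $\mathsf{real}$, every bit is produced by the same state-action pair, whose probability of producing $1$ ranges over $[0,1]$. Stopping leads to $\top$.
- In mode $D_j$, the bits are fair coins and the state runs $D_j$. Stopping leads to $\top$ if $D_j$ accepts, and to $\bot$ otherwise.

**Correctness.** Suppose $u$ satisfies the formula, and let the environment produce $u$. To win in mode $\mathsf{real}$, the agent must stop with positive probability on some annotated prefix of $u$. This prefix is not a certificate, so some $D_j$ rejects it. The same observations have positive probability in mode $D_j$, where stopping loses. Hence no strategy wins almost surely.

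Suppose the formula is unsatisfiable. By compactness and shift invariance, there is an $L$ such that every word violates a clause at one of any $L$ consecutive multiples of $m$. The agent plays in epochs of $(L+2^n)m$ bits. In each epoch it picks uniformly a clause and one of the first $L$ multiples of $m$. It annotates accordingly, and stops only if it obtains a certificate.

In every mode, the bits are independent of these choices. So each epoch succeeds with probability at least $1/(L|\Phi|)$, and $\bot$ is never reached. Actions are visible, so Kuhn's theorem turns this mixed strategy into an equivalent strategy in the sense of Section 2. It wins almost surely. ∎

### C.2 2EXPTIME-Hardness in General

**Source Problem.** Let $\mathcal A$ be an alternating automaton on finite words over $\{0,1\}^2$, whose transitions are positive Boolean formulas over its states. In each step, an opponent supplies an input bit. A controller replies with an output bit and with $\mathsf{go}$ or $\mathsf{stop}$. The controller wins if it stops on a word accepted by $\mathcal A$.

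Deciding whether the controller has a winning strategy is 2EXPTIME-hard. Indeed, realizability of LTL on finite traces is 2EXPTIME-hard [9], and its formulas translate into alternating automata with linearly many states [8]. To obtain our alphabet, spell each valuation as a block with one proposition per letter, in the order in which the players set them. A test of a proposition becomes a state that counts to the right position. One more conjunct requires the word to end at a block boundary. The resulting automaton has polynomial size.

**RPOMDP Construction.** Pad the transition formulas so that all leaves have the same depth. The agent's actions are $\{0,1\}\times\{\mathsf{go},\mathsf{stop}\}$. Each decision below is entered twice, in consecutive steps, and unequal entries lead to $\bot$. In all other steps the action is ignored. The agent observes the input bits and nothing else.

A round begins at a state $\mathsf{start}$ and has two stages.

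1. The environment chooses a hidden bit, and the agent guesses it with the first component of its action. A correct guess leads to $\top$. Otherwise $\mathcal A$ is put in its initial state.
2. The environment chooses an input bit, and the agent decides on an output bit and on $\mathsf{go}$ or $\mathsf{stop}$. The play then descends the corresponding transition formula to a new automaton state. The environment picks the child at conjunctions, and the child is uniformly random at disjunctions. After $\mathsf{go}$, this stage repeats. After $\mathsf{stop}$, the play goes to $\top$ if the automaton state is accepting, and to $\mathsf{start}$ otherwise.

Each choice of the environment is a full simplex over its options.

**If the controller cannot win, the agent cannot win.** Suppose that $\sigma$ wins almost surely. The two entries of a decision are drawn independently, because the first does not affect the observations. They agree with probability one only if both are the same deterministic action. So $\sigma$ is deterministic at every decision that can arise.

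We build a blind strategy round by round. The invariant is that each round begins surely at a known time and with a known observation history.

The agent's guess is then known, and the environment picks the other bit. In stage 2, $\sigma$ acts as a controller strategy, so some input sequence defeats it. The environment supplies that sequence. If the agent never stops, $\top$ is never reached.

Otherwise the agent stops on a known rejected word. At each conjunction, the environment picks a child that is false on the rest of this word. That choice depends only on the time and the current state, so a blind rectangular environment can make it. Every child of a false disjunction is false. The round thus ends surely in a non-accepting state, which restores the invariant. Hence $\top$ is never reached, a contradiction.

**If the controller can win, the agent can win.** Let $f$ be a winning controller strategy. Call a plan *conforming* if it uses singleton moves, enters each decision twice, follows $f$ in stage 2, and plays a fixed action whenever actions are ignored. Its guesses are arbitrary.

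Let $\mathcal W$ be the family of beliefs that conforming plans generate from $\{\mathsf{start}\}$. For $K\in\mathcal W$, fix a conforming history leading to $K$. Its conforming continuations are $\mathcal W$-safe from $K$. They avoid $\bot$ and finish every round, since $f$ always stops. Now fix $s\in K$ and $w\in\mathcal V^\omega$.

For (Hit), follow any path to the end of the current round. If it has not hit, it is at $\mathsf{start}$, where $w$ determines the next hidden bit. A continuation that guesses this bit has a hitting path.

For (Split), take the continuation that guesses $0$ whenever it is free to choose. Suppose that no path hits and that all paths of equal length have the same view. Then all paths return to $\mathsf{start}$ at the same time and read the same word in the next round. This word is accepted, since $f$ is winning.

Follow a path that takes a true child at each disjunction of that round. Every child of a true conjunction is true, so the path ends in an accepting state whatever $w$ chooses. This path hits, a contradiction.

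So $\mathcal W$ is good, and the agent wins almost surely by Theorem 4.1. ∎
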